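# BOTTOM-UP VARIABLE SELECTION WITHOUT A MODEL: MATCHING ANY PRESPECIFIED SMALL SUBSET AFTER A RANDOM PERTURBATION OF MAIN EFFECTS

Claude

*Autonomous unpublished manuscript*

## Summary

Sequential variable selectors are fast because they ignore most subsets of variables, and for the same reason they can miss interactions. We show that, for categorical data, the populations that defeat a suitable bottom-up search are exceptional. Take any joint distribution of $p$ variables and a binary class label, fix any set of $r$ variables in advance, and perturb the log-linear main effects by small independent random amounts. With high probability our procedure selects a bounded number of variables that classify within $\varepsilon$ as well as the given set, simultaneously for all bounded losses. It needs $O(\log p)$ observations and $O(p^{1+\gamma})$ expected operations, for any $\gamma>0$. There are no conditions on dependence, sparsity, heredity or signal strength. However, $r$, the number of levels and the size of the perturbation are held fixed, more than $r$ variables may be selected, and the constants come from a compactness argument. We also show that wrappers which add the single best variable at each step have no such guarantee.

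*Key words:* agnostic learning; classification; forward selection; interaction; log-linear model; smoothed analysis; wrapper methods.

## 1. Introduction

The direct way to find $r$ good variables among $p$ is to examine all subsets of that size, at a cost of order $p^r$. Cover & Van Campenhout (1977) showed that the error rates of subsets can be ordered in any way that respects inclusion, so a sequential search may overlook the best of them. The difficulty is not confined to sequential methods. If the label is the parity of $r$ among $p$ fair coin tosses, then every method that works through approximate averages needs resources $p^{cr}$, for some $c>0$ (Blum *et al.* 1994).

Nevertheless, the wrapper methods of Kohavi & John (1997) often work well. Hall & Miller (2010) advocated a bottom-up wrapper for very large $p$, on the grounds that its cost is linear in $p$ and that it can accommodate arbitrary interactions. Their theorems, however, treat variables whose individual effects diverge with $p$. This leaves open the question behind the method. Can a search of nearly linear cost compete with a small set of variables that are useful only jointly, when nothing is assumed about the population?

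In this paper we show that it can, once the main effects have been slightly and randomly perturbed. The perturbation changes neither the interaction terms of the population nor the conditional distribution of the label. The label may depend on all $p$ variables. The competing set need not be a true model, and its members may be duplicated or determined by other variables.

It is easy to see that a perturbation gives any fixed interaction a marginal trace. The obstacle is that a sequential method looks for this trace in a residual which itself depends on the perturbation. When $p$ is large the method can be drawn towards variables that cancel the trace, whatever the perturbation may be; see Section 4.1. We therefore follow all candidates whose correlation with the residual is non-negligible, instead of only the best. In the limit, analyticity makes this collection the same for almost all perturbations. Random sampling, borrowed from Clarkson's (1995) algorithm for linear programming, keeps the number of retained terms small.

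Statistical guarantees for screening and forward selection rest on linear models, heredity, or the assumption that some single variable always gives appreciable progress (Fan & Lv 2008; Wang 2009; Hao & Zhang 2014; Azadkia & Chatterjee 2021). The study of randomly perturbed problems is due to Spielman & Teng (2004). Kalai & Teng (2008) used it to learn decision trees from independent variables. They asked whether the model for the label could be dropped, which is called agnostic learning, and whether independence could be dropped. Kalai, Samorodnitsky & Teng (2009) did the first while keeping independence. Chandrasekaran & Klivans (2025) allowed Markov random fields whose graph is learnt beforehand, with a label that is a function of a few variables. Cornacchia, Mikulincer & Mossel (2025) used analyticity to study shifted Gaussian designs. To our knowledge, Theorem 1 is the first result of this type that needs neither a model for the label nor a condition on dependence. The earlier results have the advantage of explicit bounds, and several allow $r$ of order $\log p$.

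## 2. Model and methodology

### 2.1. Populations and error rates

Let $X=(X^{(1)},\dots,X^{(p)})$ take values in $\{1,\dots,K\}^p$, let $Y\in\{0,1\}$, and let $P$ be any distribution of $(X,Y)$. Continuous variables can be included after grouping. For $\theta=(\theta_{ja})$ define

$$P_\theta(x,y)\propto P(x,y)\exp\Big(\sum_{j=1}^p\theta_{j,x^{(j)}}\Big). \tag{1}$$

We observe $n$ independent pairs from $P_\theta$, and know neither $P$ nor $\theta$.

Write $X_T$ for the variables with indices in $T$. A *loss* is any function $\ell(a,y)\in[0,1]$ of an action and a label, and

$$R_\theta(T,\ell)=\inf_f E_\theta\,\ell\{f(X_T),Y\}.$$

For misclassification loss we denote this quantity by $\mathrm{err}_\theta(T)$.

### 2.2. Algorithm

A *conjunction* is a list of conditions $X^{(j_1)}=a_1,\dots,X^{(j_s)}=a_s$ on distinct variables. We use the same symbol for its indicator, and write $1$ for the empty list. For a set $\mathcal M$ of conjunctions, $\mathcal M^+$ consists of those obtained by appending at most one condition to a member of $\mathcal M$. Terms are grown in a similar way by Friedman (1991).

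The algorithm can be run on any distribution $Q$, and initially $Q$ is the empirical distribution. To *fit $\mathcal M$ with tolerance $\tau$*, start from $\hat g=0$. While some $m\in\mathcal M$ has $|E_Q(Y-\hat g)m|>\tau$, adjoin one such $m$, chosen by a fixed rule, and recompute $\hat g$ by least squares. Each step lowers the mean squared error by more than $\tau^2$, so there are at most $\tau^{-2}$ steps. At termination,

$$E_Q(Y-\hat g)\hat g=0,\qquad |E_Q(Y-\hat g)m|\le\tau\quad(m\in\mathcal M). \tag{2}$$

Fix an integer $L\ge1$. The search proceeds in rounds, grouped into cycles of length $L+1$. If round $k$ has position $i\in\{0,\dots,L\}$ in its cycle, let the random set $\mathcal H_k$ contain each conjunction independently with probability $q_i=p^{i/L-1}$. These sets are independent, and membership is generated only when needed. Note that $q_L=1$.

A *schedule* consists of a number of rounds $t$ and thresholds $\tau_k\le\omega_k$, for $k\le t$. It has *size at most $N$* if $t\le N$ and all thresholds lie in $\{1,1/2,\dots,1/N\}$. Put $\mathcal M_0=\{1\}$. Round $k$ has three steps.

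1. If the round opens a cycle, put $\mathcal C_k=\mathcal M_{k-1}^+$. Otherwise put
$$\mathcal C_k=\{m\in\mathcal C_{k-1}:|E_Q(Y-\hat g_{k-1})m|>\omega_{k-1}\}.$$
2. Put $\mathcal M_k=\mathcal M_{k-1}\cup(\mathcal C_k\cap\mathcal H_k)$.
3. Fit $\mathcal M_k$ with tolerance $\tau_k$, obtaining $\hat g_k$.

The output is $\hat g_t$. It involves at most $N^3$ variables.

### 2.3. Extension of the algorithm

The search controls squared error. To treat other losses we feed its output back as a new variable. The *$M$-rounding* of a function $g$ is

$$W=M^{-1}\lfloor M\bar g+U\rfloor, \tag{3}$$

where $\bar g$ is $g$ truncated to $[0,1]$ and $U$ is an independent uniform variable on $[0,1)$. We append $W$ to $Q$ exactly, by splitting each observation into two weighted copies.

The full procedure has $N$ stages. At the first stage, run every schedule of size at most $N$, using the same sets $\mathcal H_k$ for all of them. For each output and each $M\le N$, create a branch by appending the $M$-rounding of that output. At each later stage do the same in every branch, using a fresh sequence $\mathcal H_k$ for that stage.

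The selected set $\hat V$ consists of all original variables that occur in some output. The final classifier takes a majority vote of the training data within each cell of $X_{\hat V}$.

### 2.4. Computational labour

Counting branches shows that $|\hat V|\le D(N)=N^{2N^2+2N+4}$, which does not depend on $p$. The cost is controlled by the following result. All proofs are in the Appendix.

**Proposition 1.** *For fixed $K$, $L$ and $N$, and any data, the expected number of operations is $O(np^{1+1/L}\log^2p)$.*

## 3. Theoretical properties

Our main result compares $\hat V$ with a set $S$ that is unknown to the procedure.

**Theorem 1.** *Fix integers $K\ge2$ and $L,r\ge1$, and numbers $\sigma>0$ and $\varepsilon,\alpha\in(0,1)$. There is an $N_0$, depending only on these quantities, with the following property. Let $N\ge N_0$, $p\ge2$ and $n\ge C\log p$, where $C=C(K,N,\alpha)$. Let $P$ be any distribution and $S$ any nonempty set of at most $r$ indices. Suppose that the $\theta_{ja}$ with $j\in S$ are independent and uniform on $[-\sigma,\sigma]$, and independent of the remaining components of $\theta$, which are otherwise arbitrary. Then, with probability at least $1-\alpha$ over $\theta$, the data and the sets $\mathcal H_k$,*

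*(i) $R_\theta(\hat V,\ell)\le R_\theta(S,\ell)+\varepsilon$ for every loss $\ell$; and*

*(ii) the final classifier has error rate at most $\mathrm{err}_\theta(S)+\varepsilon$.*

In particular all $pK$ main effects may be perturbed independently, so that the perturbation makes no reference to $S$. With $L>1/\gamma$ and $n$ of order $\log p$, the expected cost is $O(p^{1+\gamma})$. If $Y$ depends on $X$ only through $X_S$, then the Bayes error is attained to within $\varepsilon$, whether or not $S$ is identifiable.

The set $S$ is fixed before the perturbation. We do not prove a general comparison with a subset optimized afterwards. Such a comparison does follow when the perturbation has little effect on the error rates of small subsets. If $S$ is best under $P$, then

$$\mathrm{err}_\theta(S)\le\min_{|T|\le r}\mathrm{err}_\theta(T)+2\max_{|T|\le r}|\mathrm{err}_\theta(T)-\mathrm{err}_0(T)|.$$

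When only the variables in $S$ are perturbed, the maximum is at most $e^{2r\sigma}-1$.

The proof gives no numerical value for $N_0$, so the theorem concerns what is possible as $p$ grows and does not recommend practical tuning constants. The constant $C$ is explicit. Hence, if $n/\log p\to\infty$, we can let $N$ diverge slowly and obtain one procedure that needs no knowledge of $r$, $\sigma$ or $\varepsilon$.

The competitor may also use arbitrarily many variables, provided that it is an average of low-order terms. Any forest of binary trees of bounded depth is an example.

**Corollary 1.** *Let $F$ be any convex combination, fixed in advance, of $[0,1]$-valued functions of at most $r$ variables each. Let all components of $\theta$ be independent and uniform on $[-\sigma,\sigma]$. After enlarging $N_0$ and $C$ by amounts that do not depend on $p$, $P$ or $F$, we have with probability at least $1-\alpha$ that*

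$$R_\theta(\hat V,\ell)\le E_\theta\,\ell\{F(X),Y\}+\varepsilon$$

*for every loss that is 1-Lipschitz in $a\in[0,1]$.*

## 4. Theoretical illustrations

### 4.1. Example where adding the best variable fails for every perturbation

Consider two idealized wrappers, each with exact knowledge of the population. Starting from the empty set, the first repeatedly adds the variable that minimizes $\mathrm{err}_\theta(T)$. It is the population form of the method of Hall & Miller (2010), equipped with the best possible classifier. The second minimizes $E_\theta\mathrm{var}(Y\mid X_T)$, and so responds to every change in the conditional class probabilities.

**Theorem 2.** *For every $t$ there is a distribution $P$, with $K=9$ and with $Y$ depending on $X$ only through $S=\{1,2\}$, that has the following property. Let $\theta$ be any vector with $|\theta_{ja}|\le1/100$ for $j\in S$ and $\theta_{ja}=0$ otherwise. However ties are broken, the set $T$ chosen by either wrapper in $t$ steps satisfies*

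$$\mathrm{err}_\theta(T)\ge\mathrm{err}_\theta(S)+1/30.$$

Theorem 1 applies to these populations with constants that do not depend on $t$. Thus the perturbation alone is not enough, and the form of the search matters.

### 4.2. Example where a different perturbation does not help

Kalai & Teng (2008) suggested perturbing a general binary population by flipping each bit, with randomly chosen flip probabilities. The analogue of Theorem 1 for that scheme would solve the noisy parity problem.

To see this, take $d$ fair bits and copy each one $b$ times, where $b$ is odd and of order $\log^2d$. Obtain $X$ by flipping the copies independently, with any probabilities not exceeding $1/(8r)$. Let $Y$ be the parity of the majority values in $r$ of the blocks, reversed with probability $1/4$. By Hoeffding's inequality these majorities equal the original bits, except with probability at most $re^{-b/8}$. Hence one copy from each relevant block gives error at most $3/8+o(1)$.

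For the same reason, a sample of logarithmic size can be simulated with negligible error from a noisy parity sample on $d$ bits, without knowing which bits are relevant. We could therefore predict noisy parities of any fixed order in nearly linear time, whereas the best known methods take time $d^{cr}$ (Valiant 2015). The scheme (1) escapes this construction because reweighting one copy also reweights the underlying bit.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Fix a stage, a branch and a schedule, and condition on the earlier stages. Constants $c$ depend only on $K$, $L$ and $N$.

Suppose that round $k$ has position $i<L$, and condition also on $\mathcal H_1,\dots,\mathcal H_{k-1}$. The function $\hat g_k$ is the least-squares fit on at most $N^2$ conjunctions, each of length at most $N$. There are at most $p^c$ such collections. Each determines, independently of $\mathcal H_k$, the subset of $\mathcal C_k$ that would survive the threshold $\omega_k$.

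The subset that actually survives is disjoint from $\mathcal H_k$. Indeed, $\mathcal C_k\cap\mathcal H_k\subseteq\mathcal M_k$, and (2) holds with $\tau_k\le\omega_k$. A union bound gives

$$\Pr(|\mathcal C_{k+1}|>x)\le p^ce^{-q_ix}.$$

Therefore $E|\mathcal C_{k+1}|\le cq_i^{-1}\log p$ and $E|\mathcal C_{k+1}\cap\mathcal H_{k+1}|\le cp^{1/L}\log p$.

In a round that opens a cycle, $|\mathcal C_k|\le cp|\mathcal M_{k-1}|$ and $q_0=1/p$, so $E|\mathcal M_k|\le cE|\mathcal M_{k-1}|$. There are at most $N$ rounds. Hence, throughout,

$$E|\mathcal M_k|\le cp^{1/L}\log p,\qquad E|\mathcal C_k|\le cp^{1+1/L}\log p.$$

Each conjunction costs $O(n)$ operations for its correlations and $O(\log p)$ for storage and retrieval. Summing over the bounded number of runs completes the proof. ∎

### A.2. The search has a target that does not depend on the perturbation

We need a classical bound for least squares; compare Ben-Tal & Teboulle (1990).

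**Lemma 1.** *For any $Q$, a fit that uses $s$ conjunctions has coefficients bounded in absolute value by $s!$.*

*Proof.* Each adjoined conjunction is non-orthogonal to the current residual, so the chosen conjunctions are linearly independent in $L^2(Q)$. Let $A$ be their design matrix on the support of $Q$, and let $A^i$ be $A$ with column $i$ replaced by the values of $Y$. Cramer's rule and the Cauchy–Binet formula give the $i$th coefficient as

$$\frac{\sum_IQ_I\det A_I\,\det A^i_I}{\sum_IQ_I(\det A_I)^2},$$

where $I$ runs over sets of $s$ rows and $Q_I$ is the product of their probabilities. All entries are 0 or 1. Hence $|\det A_I|\le(\det A_I)^2$ and $|\det A_I^i|\le s!$. ∎

Let $d_N(Q,Q')$ be the largest total variation distance between the laws of $(X_T,Y)$ under $Q$ and $Q'$, over $|T|\le N$. In the next lemma only the variables in $S$ are perturbed, $\Theta$ is the cube $[-\sigma,\sigma]^d$ of their main effects, and measure on $\Theta$ is normalized Lebesgue measure.

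**Lemma 2.** *Fix $r,K,L,\sigma$ and $\varepsilon,\alpha\in(0,1)$. There is an $N$ with the following property. Let $P$ be a distribution of $Y$ and any finite number of variables with at most $K$ levels each, and let $1\le|S|\le r$. Let $\mathcal H_1,\mathcal H_2,\dots$ be any non-random sets of conjunctions, those at the ends of cycles containing all conjunctions. Then there are a function $g$ of $X$ and a set $\mathcal E\subseteq\Theta$ of measure at most $\alpha$ such that:*

*(a) for all $\theta\in\Theta$, we have $|E_\theta(Y-g)h|\le\varepsilon$ when $h=g$, and also when $|h|\le1$ and $h$ is a function of $X_S$ or of any single variable;*

*(b) if $\theta\notin\mathcal E$ and $d_N(Q,P_\theta)\le1/N$, then some schedule of size at most $N$, run on $Q$, has an output satisfying $E_\theta(\hat g-g)^2\le\varepsilon^2$.*

*Proof.* Suppose not. For each integer $\nu$ choose $P_\nu$, $S_\nu$ and $(\mathcal H_{k\nu})_k$ for which the conclusion fails with $N=\nu$. Failure for one $N$ implies failure for all smaller $N$. We may therefore assume that the size of $S_\nu$, and the numbers of levels of its members, do not depend on $\nu$. We identify the sets $S_\nu$ and call them $S$.

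*Step 1: A limit space.* We use the ultraproduct of Hilbert spaces (see Heinrich 1980). Fix a non-principal ultrafilter on the positive integers. Limits in $\nu$ are taken along it, and 'for most $\nu$' means for all $\nu$ in some member of it.

Let $\mathcal F$ be the algebra of uniformly bounded sequences $u=(u_\nu)$, where $u_\nu$ is a real function on the $\nu$th sample space. Put $\langle u,v\rangle=\lim E_{P_\nu}u_\nu v_\nu$. Factoring out null elements and completing gives a Hilbert space $H$. Multiplication by a member of $\mathcal F$ extends to a bounded self-adjoint operator on $H$. Define

$$w_\theta=\exp\Big(\sum_{j\in S}\theta_{j,X^{(j)}}\Big),\qquad\langle u,v\rangle_\theta=\frac{\langle w_\theta u,v\rangle}{\langle w_\theta,1\rangle}.$$

The norms $\|\cdot\|_\theta$, for $\theta\in\Theta$, are uniformly equivalent. If $\theta_\nu\to\theta$ and $u,v\in\mathcal F$, then the expectation of $u_\nu v_\nu$ under $P_{\nu,\theta_\nu}$ converges to $\langle u,v\rangle_\theta$.

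Let $V$ be a closed subspace of $H$, with orthogonal projection $\Pi$. The projection of $Y$ on $V$ for the inner product $\langle\cdot,\cdot\rangle_\theta$ is

$$(\Pi w_\theta|_V)^{-1}\Pi w_\theta Y. \tag{4}$$

This is real analytic in $\theta\in\mathbb R^d$, since $\Pi w_\theta|_V$ is analytic in operator norm and is invertible for each real $\theta$.

A *limit conjunction* is a sequence of conjunctions of bounded length, two sequences being identified if they agree for most $\nu$. Given sets $\mathcal A_\nu$, let $[\mathcal A]$ consist of the limit conjunctions with $m_\nu\in\mathcal A_\nu$ for most $\nu$. The operation $+$ acts termwise on limit conjunctions, and $[\mathcal A^+]=[\mathcal A]^+$.

*Step 2: An ideal search.* Put $\mathcal M_0^*=\{1\}$. If round $k$ opens a cycle, let $\mathcal C_k^*=(\mathcal M_{k-1}^*)^+$. Otherwise let

$$\mathcal C_k^*=\{m\in\mathcal C_{k-1}^*:\ c_{k-1}(m,\cdot)\text{ is not identically zero on }\Theta\}.$$

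Put $\mathcal M_k^*=\mathcal M_{k-1}^*\cup(\mathcal C_k^*\cap[\mathcal H_k])$. Let $V_k$ be its closed span, let $g_k(\theta)$ be the projection (4) on $V_k$, and define

$$c_k(m,\theta)=\langle Y-g_k(\theta),m\rangle_\theta .$$

None of these sets depends on $\theta$. Each $c_k(m,\cdot)$ is real analytic, so it either vanishes identically or has a zero set of measure zero.

Let $V$ be the closed span of $\mathcal M^*=\bigcup_k\mathcal M_k^*$, and let $g_\infty(\theta)$ be the projection (4) on $V$. The spaces $V_k$ increase, so $g_k(\theta)\to g_\infty(\theta)$ for each $\theta$. We claim that

$$\langle Y-g_\infty(\theta),m\rangle_\theta=0\qquad\text{for all }m\in(\mathcal M^*)^+\text{ and }\theta\in\Theta. \tag{5}$$

If (5) failed for some $m$ and $\theta$, then $c_k(m,\theta)\ne0$ for all large $k$. In any sufficiently late cycle, $m$ would be a candidate in the first round and would survive until the last. There it would enter $\mathcal M^*$, because the last set $\mathcal H_k$ of a cycle contains everything. But (5) holds for members of $V$, a contradiction.

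Let $I_{ja}$ be the indicator of $X^{(j)}=a$, for $j\in S$. If $m\in\mathcal M^*$, then $I_{ja}m$ is zero or belongs to $(\mathcal M^*)^+$. By (5) and continuity,

$$\langle w_\theta I_{ja}\{Y-g_\infty(\theta)\},v\rangle=0\qquad(v\in V).$$

Now differentiate the identity $\langle w_\theta\{Y-g_\infty(\theta)\},v\rangle=0$ with respect to $\theta_{ja}$. The term arising from $w_\theta$ has just been shown to vanish, so

$$\langle w_\theta\,\partial g_\infty/\partial\theta_{ja},v\rangle=0\qquad(v\in V).$$

The derivative lies in $V$, and is therefore zero. Thus $g_\infty(\theta)$ equals a fixed element $g^*$ throughout $\Theta$.

Let $I_s$ be the indicator of $X_S=s$. Since $1\in V$,

$$\sum_s\exp\Big(\sum_{j\in S}\theta_{j,s_j}\Big)\langle Y-g^*,I_s\rangle=0\qquad(\theta\in\Theta).$$

Exponentials of distinct linear forms are linearly independent on $\Theta$, so each $\langle Y-g^*,I_s\rangle$ is zero. Together with (5), applied to $\{1\}^+$, this shows that

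$$\langle Y-g^*,h\rangle_\theta=0\qquad(\theta\in\Theta) \tag{6}$$

when $h$ is a bounded sequence of functions of $X_S$, or of single variables. Equation (6) also holds for $h=g^*$, because $g^*\in V$.

*Step 3: The actual search follows the ideal one.* Say that a sequence $(\theta_\nu,Q_\nu)$ is *attached to* $\theta$ if $\theta_\nu\to\theta$ and $d_\nu(Q_\nu,P_{\nu,\theta_\nu})\le1/\nu$ for most $\nu$. For uniformly bounded functions of $Y$ and boundedly many variables, expectations under $Q_\nu$ and $P_{\nu,\theta_\nu}$ then have the same limit.

Running one fixed schedule on each $Q_\nu$ produces sets $[\mathcal M_k]$ and $[\mathcal C_k]$, and a sequence $\hat g_k$. By Lemma 1, $\hat g_k$ belongs to $\mathcal F$. Taking limits of its coefficients shows that, in $H$, it is a finite linear combination of members of $[\mathcal M_k]$.

**Claim.** *Let $\mathcal A\subseteq\mathcal M_k^*$ and $\mathcal B\subseteq\mathcal C_k^*$ be finite. For almost every $\theta$ the following holds. Given $\delta>0$ and a sequence attached to $\theta$, the thresholds of the first $k-1$ rounds can be chosen so that*

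$$\mathcal A\subseteq[\mathcal M_k]\subseteq\mathcal M_k^*,\qquad\mathcal B\subseteq[\mathcal C_k]\subseteq\mathcal C_k^*, \tag{7}$$

*and so that, for all sufficiently small $\tau_k$,*

$$\|\hat g_k-g_k(\theta)\|_\theta\le\delta. \tag{8}$$

We argue by induction. For $k=1$ the actual and ideal sets coincide, so (7) holds.

Suppose that the assertion about (7) holds at round $k$, for all finite $\mathcal A$ and $\mathcal B$. We deduce the full claim at that round. The set $\{g_k(\theta):\theta\in\Theta\}$ is compact, so it lies in the closed span of countably many elements $m^1,m^2,\dots$ of $\mathcal M_k^*$. Discard the null sets belonging to $\mathcal A\cup\{m^1,\dots,m^l\}$ and $\mathcal B$, for every $l$. For a remaining $\theta$, choose $u=\sum_{i\le l}b_im^i$ with $\|u-g_k(\theta)\|_\theta\le\delta/2$. Then choose thresholds that give (7) with $m^1,\dots,m^l$ added to $\mathcal A$. Passing to the limit in (2) yields

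$$\|Y-\hat g_k\|_\theta^2\le\|Y-u\|_\theta^2+2\tau_k\sum_i|b_i|.$$

Both $u$ and $\hat g_k$ lie in $V_k$, the latter by (7). Pythagoras' theorem therefore gives

$$\|\hat g_k-g_k(\theta)\|_\theta^2\le\delta^2/4+2\tau_k\sum_i|b_i|,$$

and (8) follows.

Next assume the claim at round $k$, and let $\mathcal A\subseteq\mathcal M_{k+1}^*$ and $\mathcal B\subseteq\mathcal C_{k+1}^*$ be finite. Put $\mathcal A'=\mathcal A\cap\mathcal M_k^*$ and $\mathcal B'=\mathcal B\cup(\mathcal A\setminus\mathcal M_k^*)$. The two searches use the same sets $\mathcal H_{k+1}$. Hence (7) at round $k+1$ will follow from

$$\mathcal A'\subseteq[\mathcal M_k]\subseteq\mathcal M_k^*,\qquad\mathcal B'\subseteq[\mathcal C_{k+1}]\subseteq\mathcal C_{k+1}^*. \tag{9}$$

If round $k+1$ opens a cycle, then each member of $\mathcal B'$ extends a member of $\mathcal M_k^*$. Add those finitely many members to $\mathcal A'$ and apply (7) at round $k$. This gives (9).

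Otherwise $\mathcal B'\subseteq\mathcal C_k^*$, and for almost every $\theta$ we have $c_k(m,\theta)\ne0$ for all $m\in\mathcal B'$. Choose $\omega_k$ so that $|c_k(m,\theta)|>2\omega_k$ for all these $m$. Apply the claim at round $k$ to $\mathcal A'$ and $\mathcal B'$, with $\delta=\omega_k/2$ and $\tau_k\le\omega_k$. By (8), every limit conjunction $m$ satisfies

$$\big|\lim E_{Q_\nu}(Y-\hat g_{k\nu})m_\nu-c_k(m,\theta)\big|\le\omega_k/2.$$

Thus every member of $\mathcal B'$ survives the threshold for most $\nu$. Conversely, each $m\in[\mathcal C_{k+1}]$ lies in $\mathcal C_k^*$ and has $|c_k(m,\theta)|\ge\omega_k/2$, so it lies in $\mathcal C_{k+1}^*$. This proves (9), and hence the claim.

*Step 4: The contradiction.* Choose a finite linear combination $g=(g_\nu)$ of members of $\mathcal M^*$ with $\|g-g^*\|_\theta\le\varepsilon/4$ for all $\theta\in\Theta$. By (6), and since $g^*$ and $Y-g^*$ have $\theta$-norm at most 1, we have $|\langle Y-g,h\rangle_\theta|<\varepsilon$ for every $\theta$ and every sequence $h$ of the kinds in (a). It follows that $g_\nu$ satisfies (a) for most $\nu$. Otherwise we could choose violating pairs $(\theta_\nu,h_\nu)$ and take limits.

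Let $\Theta_\nu$ be the set of $\theta$ for which the conclusion of (b), with $N=\nu$ and $g=g_\nu$, fails for some permitted $Q$. By the choice of the counterexamples, $\Theta_\nu$ has outer measure greater than $\alpha$ for most $\nu$. Let $\Theta_\infty$ be the set of limits of sequences with $\theta_\nu\in\Theta_\nu$ for most $\nu$. By compactness, every relatively open set containing $\Theta_\infty$ contains $\Theta_\nu$ for most $\nu$. Hence $\Theta_\infty$ is not a null set.

Choose $\theta\in\Theta_\infty$ at which the claim, with $\mathcal A$ and $\mathcal B$ empty, holds for every $k$. Take $\theta_\nu\in\Theta_\nu$ converging to $\theta$, and distributions $Q_\nu$ that witness the failure of (b). This sequence is attached to $\theta$. Choose $k$ with $\|g_k(\theta)-g^*\|_\theta\le\varepsilon/4$, and then a schedule of $k$ rounds that gives (8) with $\delta=\varepsilon/4$. Then $\|\hat g_k-g\|_\theta\le3\varepsilon/4$.

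For most $\nu$ this fixed schedule has size at most $\nu$, and its output meets the requirement in (b). This contradicts the choice of $Q_\nu$. ∎

### A.3. Proof of Theorem 1

*Constants.* Put $M=\lceil8/\varepsilon\rceil$, $\beta=1/M$, $J=2M^2+1$ and $D_J=JM^2$. For $j=J,\dots,1$ in turn, put $\varepsilon_j=1/(2MD_j)$. Let $N_j$ be given by Lemma 2 with $\max(K,M+1)$ levels, accuracy $\varepsilon_j$ and exceptional measure $\alpha/(2J)$. Then put $D_{j-1}=2D_j+N_j^3$. These choices ensure that

$$\varepsilon_j\le\beta^2,\qquad\sum_jM\varepsilon_j\le\beta.$$

Take $N_0=D_0$, which is at least as large as $J$, $M$ and every $N_j$.

Let $Q^{(0)}$ be the empirical distribution, and write $D=D(N)\ge D_0$. By Hoeffding's inequality and a union bound over subsets and events,

$$d_D(Q^{(0)},P_\theta)\le1/D \tag{10}$$

except with probability at most $(p+1)^D2^{2K^D}\exp(-2n/D^2)$. We choose $C$ so that this is at most $\alpha/2$.

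*Following one branch.* Condition on the sets $\mathcal H_k$ of all stages and on the components of $\theta$ outside $S$. Absorb those components into $P$, and call the result $P^{(0)}$. For $j=1,\dots,J$, apply Lemma 2 to $P^{(j-1)}$ and the sets of stage $j$, obtaining a function $g_j$ and an exceptional set $\mathcal E_j$. Form $P^{(j)}$ by appending the $M$-rounding $W_j$ of $g_j$. None of these objects depends on the perturbation of $S$, and appending $W_j$ commutes with that perturbation.

With probability at least $1-\alpha$, (10) holds and $\theta$ lies in no $\mathcal E_j$. We work on this event, and construct a branch whose distributions $Q^{(j)}$ satisfy

$$d_{D_j}(Q^{(j)},P_\theta^{(j)})\le1/D_j. \tag{11}$$

For $j=0$ this follows from (10). Given (11) for $j-1$, Lemma 2(b) supplies an output $\hat g^{(j)}$ with $E_\theta|\hat g^{(j)}-g_j|\le\varepsilon_j$. Append its $M$-rounding to obtain $Q^{(j)}$. This output uses at most $N_j^3$ variables. Appending the same rounding to $P_\theta^{(j-1)}$ therefore gives a law within $1/D_{j-1}$ of $Q^{(j)}$, in the distance $d_{D_j}$. Replacing $\hat g^{(j)}$ by $g_j$ in (3) changes the rounded value with probability at most $M\varepsilon_j$. Since $1/D_{j-1}+M\varepsilon_j\le1/D_j$, (11) follows.

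For a new observation from $P_\theta$, compute the roundings $\hat W_1,\dots,\hat W_J$ successively along this branch, using the same uniform variables as for $W_1,\dots,W_J$. They are functions of $X_{\hat V}$ and independent randomness. Considering the first index at which the two sequences differ, we see that they agree except with probability at most $\sum_jM\varepsilon_j\le\beta$.

*A calibrated stage.* Put $\rho_j=E_\theta(Y-g_j)^2$ and $\eta_j=E_\theta(Y\mid W_j)$. Truncation does not increase squared error, and rounding is unbiased with variance at most $\beta^2$. Hence

$$E_\theta(Y-\eta_j)^2\le E_\theta(Y-W_j)^2\le\rho_j+\beta^2.$$

On the other hand, $\eta_j$ is a function of one variable of $P^{(j)}$. Lemma 2(a) for $g_{j+1}$, with $h=g_{j+1}$ and $h=\eta_j$, gives

$$E_\theta(Y-\eta_j)^2\ge\rho_{j+1}+E_\theta(g_{j+1}-\eta_j)^2-4\beta^2.$$

Similarly $\rho_1\le E_\theta Y^2+2\beta^2\le2$. Since $J-1=2/\beta^2$, some $j<J$ has $\rho_j-\rho_{j+1}\le\beta^2$. For this $j$ we obtain $E_\theta(g_{j+1}-\eta_j)^2\le6\beta^2$. Using Lemma 2(a) again,

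$$|E_\theta(Y-\eta_j)h(X_S)|\le\beta^2+\sqrt6\,\beta\le3\beta\qquad(|h|\le1). \tag{12}$$

*Conclusion.* We finish with an argument of Gopalan *et al.* (2023). Given a loss $\ell$ and a rule $f=f(X_S)$, apply (12) with $h=\ell(f,1)-\ell(f,0)$. This gives

$$E_\theta\ell(f,Y)\ge E_\theta\inf_a\{(1-\eta_j)\ell(a,0)+\eta_j\ell(a,1)\}-3\beta.$$

The expectation on the right is the optimal risk based on $W_j$. Substituting $\hat W_j$ for $W_j$ costs at most $\beta$, and independent randomization cannot improve on $R_\theta(\hat V,\ell)$. Therefore

$$R_\theta(\hat V,\ell)\le R_\theta(S,\ell)+4\beta\le R_\theta(S,\ell)+\varepsilon/2,$$

which proves (i). The final classifier minimizes empirical error among functions of $X_{\hat V}$, and $|\hat V|\le D$. By (10), its error exceeds $\mathrm{err}_\theta(\hat V)$ by at most $2/D\le\varepsilon/2$. This proves (ii). ∎

### A.4. Proof of Corollary 1

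Draw $m=\lceil4/(\varepsilon\alpha)^2\rceil$ terms of $F$ according to their weights, independently of each other and of everything else. Let $F_m$ be their average. The mean of $E_\theta|F-F_m|$ is at most $1/(2\sqrt m)$, so $E_\theta|F-F_m|\le\varepsilon/2$ with probability at least $1-\alpha/2$. Conditionally on the draw, $F_m$ depends on a fixed set of at most $mr$ variables. Apply Theorem 1 to that set, with $\varepsilon/2$ and $\alpha/2$. ∎

### A.5. Proof of Theorem 2

*Construction.* We may take $t\ge5$. Put $\sigma=1/100$. Under $P$, let $x=(X^{(1)},X^{(2)})$ be uniform on $\{-1,1\}^2$, and let $Z$ be the indicator of $X^{(1)}=X^{(2)}$. Let $Y$ be $Z$ times an independent Bernoulli variable with mean $2/3$. The perturbation multiplies $P$ by a factor proportional to $e^{u\cdot x}$, where $u\in[-\sigma,\sigma]^2$.

A *signal* is a variable equal either to $Z$ or to the blank symbol 2. Let $\Lambda_1,\dots,\Lambda_t$ be signals that are independently non-blank with probability $1/(2t)$. Let $\xi$ be an independent uniform variable on $[0,1]$. For each $v$ in a finite grid in $[-\sigma,\sigma]^2$, define signals $A_v$ and $B_v$, which are blank when

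$$\xi\le\tfrac34e^{-v\cdot x}\qquad\text{and}\qquad\xi\le\tfrac12e^{-v\cdot x},$$

respectively. Let the $U_v$ be independent and uniform on $\{0,1,2\}$. The observed variables are $X^{(1)}$, $X^{(2)}$, the $\Lambda_i$, and

$$E_v=(A_v,U_v),\qquad F_v=B_v+U_v\pmod3.$$

Let $\psi(d)$ be the harmonic mean of $\cosh(d_1+d_2)$ and $\cosh(d_1-d_2)$. It has a unique minimum at $d=0$. We can therefore make the grid so fine that, for every $u$, each grid point minimizing $\psi(u-v)$ satisfies $|u-v|^2<1/(2t)$.

Suppose that $T$ contains neither $X^{(1)}$ nor $X^{(2)}$. Apart from independent noise, $X_T$ discloses the selected $\Lambda_i$, the $A_v$ with $E_v$ selected, and the $B_v$ with both $E_v$ and $F_v$ selected. Let $\Omega_T$ be the event that all disclosed signals are blank. Off $\Omega_T$, the value of $Z$ is known.

The probability of $\Omega_T$ given $x$ is at least $e^{-2\sigma}/4$, and varies with $x$ by a factor of at most $e^{4\sigma}$. Hence the odds on $Z=1$ given $\Omega_T$ lie between $e^{-8\sigma}$ and $e^{8\sigma}$. This remains true if one of $X^{(1)}$ and $X^{(2)}$ is also given. In all these cases the best prediction on $\Omega_T$ is $Y=0$, and the conditional variance of $Z$ exceeds $0.249$. In particular,

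$$\mathrm{err}_\theta(T)-\mathrm{err}_\theta(S)=\tfrac13P_\theta(Z=1,\Omega_T)>1/30.$$

It remains to show that neither wrapper selects $X^{(1)}$ or $X^{(2)}$ within $t$ steps.

*The first wrapper.* Adding $X^{(1)}$ or $X^{(2)}$ to such a set $T$ leaves its error rate unchanged, whereas adding an unused $\Lambda_i$ strictly lowers it. There are $t$ variables $\Lambda_i$, so the assertion follows.

*The second wrapper.* Its criterion equals a constant plus $4G(T)/9$, where $G(T)=E_\theta\mathrm{var}(Z\mid X_T)$. With $\kappa=\cosh u_1\cosh u_2$, direct calculation gives

$$G(\{E_v\})=\frac{3\psi(u-v)}{16\kappa}<0.19,\qquad G(\{E_v,F_v\})=\frac{\psi(u-v)}{8\kappa}<0.13.$$

Every single variable other than the $E_v$ has $G\ge0.9\times0.249>0.22$. The first choice is therefore an $E_v$ with $|u-v|^2<1/(2t)$. Adding any variable other than the matching $F_v$ leaves

$$G\ge0.9\times\tfrac34e^{-2\sigma}\times0.249>0.16,$$

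so the second choice is $F_v$.

Now let $T$ consist of $E_v$, $F_v$ and some of the $\Lambda_i$. On $\Omega_T$ every $A_{v'}$ is blank, because $\frac12e^{2\sigma}<\frac34e^{-2\sigma}$. Thus no single further $E_{v'}$ or $F_{v'}$ changes $G$. Given $\Omega_T$, the law of $x$ is proportional to $e^{(u-v)\cdot x}$. Adding $X^{(1)}$ or $X^{(2)}$ therefore multiplies $G$ by at least $1-|u-v|^2$. Adding an unused $\Lambda_i$ multiplies it by $1-1/(2t)$, which is smaller. Hence all remaining choices among the first $t$ are variables $\Lambda_i$. ∎

## References

AZADKIA, M. & CHATTERJEE, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* **49**, 3070–3102.

BEN-TAL, A. & TEBOULLE, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139**, 165–170.

BLUM, A., FURST, M., JACKSON, J., KEARNS, M., MANSOUR, Y. & RUDICH, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. 26th ACM Symposium on Theory of Computing*, pp. 253–262.

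CHANDRASEKARAN, G. & KLIVANS, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.

CLARKSON, K.L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42**, 488–499.

CORNACCHIA, E., MIKULINCER, D. & MOSSEL, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

COVER, T.M. & VAN CAMPENHOUT, J.M. (1977). On the possible orderings in the measurement selection problem. *IEEE Trans. Systems Man Cybernet.* **7**, 657–661.

FAN, J. & LV, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849–911.

FRIEDMAN, J.H. (1991). Multivariate adaptive regression splines. *Ann. Statist.* **19**, 1–67.

GOPALAN, P., HU, L., KIM, M.P., REINGOLD, O. & WIEDER, U. (2023). Loss minimization through the lens of outcome indistinguishability. In *Proc. 14th Innovations in Theoretical Computer Science Conference*.

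HALL, P. & MILLER, H. (2010). Sequential, bottom-up variable selection for high-dimensional classification. *Aust. N. Z. J. Stat.* **52**, 403–421.

HAO, N. & ZHANG, H.H. (2014). Interaction screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.* **109**, 1285–1301.

HEINRICH, S. (1980). Ultraproducts in Banach space theory. *J. Reine Angew. Math.* **313**, 72–104.

KALAI, A.T., SAMORODNITSKY, A. & TENG, S.-H. (2009). Learning and smoothed analysis. In *Proc. 50th IEEE Symposium on Foundations of Computer Science*, pp. 395–404.

KALAI, A.T. & TENG, S.-H. (2008). Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

KOHAVI, R. & JOHN, G.H. (1997). Wrappers for feature subset selection. *Artificial Intelligence* **97**, 273–324.

SPIELMAN, D.A. & TENG, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51**, 385–463.

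VALIANT, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* **62**, Article 13.

WANG, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* **104**, 1512–1524.
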